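# The cost of uniform sampling in global approximate minimum distance estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Cervellera and Macciò learns a minimum distance (MD) estimator for samples of size $n$ from $L$ uniformly spread points, under a condition on the Hardy–Krause variation. Its error bound is an average over uniform samples. This paper studies the error as $n$ grows when the data have a non-uniform distribution function $G$ on $[0,1]$, with density bounded above and away from zero. We prove a change-of-measure inequality for functions of bounded variation, whose exponent is asymptotically exact and is governed by $\rho=\sup_{s<1}|G(s)-s|/(1-sG(s))$. For regular one-parameter families and i.i.d. uniform points, the threshold for reproducing the MD estimate to within $o(n^{-1/2})$ is
$$L=n^{(1+o(1))\log n/\log(1/\rho)}.$$
This is a worst case over approximating classes that contain the MD estimator and lie in a fixed small variation ball around it. In the same worst-case sense, polynomially many Sobol' points, scrambled or not, do not even guarantee a vanishing error.

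*AMS subject classifications:* 62F10, 65D15

*Keywords:* Minimum distance estimation; Sampling; Hardy–Krause variation; Change of measure; Lower bounds

## 1. Introduction

Many estimators are defined by an optimization problem that must be solved again for each new sample. The minimum distance method [13] is a basic example. Given $z=(x_1,\dots,x_n)\in X^n$, it selects the member of a family of cumulative distribution functions (CDFs) that is nearest to the empirical one.

Cervellera and Macciò [3] proposed to compute the whole map from samples to estimates in advance. Their *global approximate minimum distance* (GAMD) method fits this map on $L$ points spread uniformly over $X^{n+1}$, so it never simulates from the model. Under a bounded variation assumption, they bound its estimation error by a multiple of the star discrepancy of the points. On this basis they recommend it for high-dimensional inputs.

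That error, however, is an integral with respect to Lebesgue measure, whereas the estimator is used on samples from some other distribution $G$. For large $n$ the two kinds of sample occupy almost disjoint parts of $X^n$. The question is then how many uniform points are needed for accuracy on the samples that actually occur.

Existing results point in opposite directions. Importance sampling between two distinct product measures needs exponentially many points in $n$ [4]. On the other hand, star discrepancy $\varepsilon$ is attained with $O(n/\varepsilon^2)$ points [7], and Dick [5] has shown that neither exponent in this bound can be lowered. Explicit point sets of quasi-polynomial size are given in [6]. These discrepancy results concern integration against the measure that the points imitate. Likewise, the guarantees for learned estimators in [12] use samples simulated from the model. The closest change-of-measure inequalities known to us are those of Kalavasis, Zadik and Zampetakis [8]. They apply to polynomials of bounded degree, with constants that depend on density ratios.

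In this paper we show that the answer is neither polynomial nor exponential. For $G$ with bounded density and $0<\rho<1$, the results are the following.

- We determine, to first order in the exponent, how large the mean under $G$ of a function of bounded variation can be, given its $\mathscr L^1$ norm. The norm ranges between the polynomially and the exponentially small (Theorem 3.1). It follows that $n^{O(\log n)}$ points give GAMD any polynomial accuracy, if its class contains the MD estimator and the variation is polynomial in $n$.
- For Sobol' points (if $G(1/2)>0$) and for the usual randomized designs, $n^{o(\log n)}$ points cannot guarantee accuracy $n^{-1/2}$ (Theorem 3.2).
- For i.i.d. points and regular one-parameter families, we find the exact constant in the exponent (Theorem 3.3).

The lower bounds are worst-case over the approximating class. They limit what can be deduced from a variation assumption, and do not assert that a particular architecture fails.

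Two ingredients come from earlier work. Bounding a power series with summable coefficients by Hadamard's convexity theorems is a technique used for Littlewood-type problems [2] and population recovery [11]. Products of one-dimensional step functions, which give many orthonormal functions of small variation, are used in [5]. The main new step is an analytic family of complex distribution functions that joins the uniform distribution to $G$ and yields the exact constant.

Section 2 recalls the method and Section 3 states the results. Section 4 treats two examples and Section 5 concludes. Definitions and proofs are collected in the Appendices.

## 2. The global approximate minimum distance approach and its error

Let $X=[0,1]$ and let $\{F(\cdot,\theta):\theta\in\Theta\}$ be the model. As in [3], the smoothed empirical CDF is $\tilde F_n(t,z)=n^{-1}\sum_iK_n(t-x_i)$, where the $K_n$ are CDFs converging to the unit step. Put
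$$U(t,z,\theta)=|F(t,\theta)-\tilde F_n(t,z)|^p,\qquad J(z,\theta)=\int_XU(t,z,\theta)\,dt .$$
The MD estimator $\theta^\circ(z)$ is a measurable minimizer of $J(z,\cdot)$, which we assume to exist. For $\psi:X^n\to\Theta$, write $U_\psi(t,z)=U(t,z,\psi(z))$ and $J_\psi(z)=J(z,\psi(z))$.

GAMD takes a class $\Gamma$ of such functions and a *design* $(t_1,z_1),\dots,(t_L,z_L)\in X^{n+1}$, whose star discrepancy we denote by $D^*$. An *output* is any minimizer $\hat\psi$ over $\Gamma$ of
$$\Phi_{\rm emp}(\psi)=\frac1L\sum_{l=1}^LU_\psi(t_l,z_l).$$

Let $E_G$ and $P_G$ refer to a sample $z$ with i.i.d. coordinates from $G$, independent of the design. We distinguish two errors:
$$e_1(\psi)=\int_{X^n}(J_\psi-J_{\theta^\circ})\,dz,\qquad e_G(\psi)=E_G(J_\psi-J_{\theta^\circ}).$$
The first is the one bounded in [3]. The second is the one incurred when the estimator is used. Their relation depends on
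$$\rho=\sup_{0\le s<1}\frac{|G(s)-s|}{1-sG(s)},$$
the largest pseudo-hyperbolic distance between $s$ and $G(s)$, regarded as points of the unit disc.

**Assumption 2.1.** $G$ is a fixed CDF on $X$ with density $f\le M$, and $0<\rho<1$.

This is assumed throughout. It holds for every non-uniform bounded density that is bounded away from zero near $1$. The distribution $G$ may or may not belong to the model.

Regularity is measured by the norm $\|h\|=V_{\rm HK}(h)+|h(1,\dots,1)|$, described in Appendix A. Limits are taken as $n\to\infty$ with $L=L_n$. The size of the design enters through
$$k=\frac{\log L}{\log(n/\log L)} .$$
Thus $k\to A$ when $L=n^A$, and $k\sim c\log n$ when $L=n^{c\log n}$. The exact rates concern the range between polynomial and exponential size:
$$\frac{\log L}{\log n}\to\infty,\qquad \frac{\log L}{n}\to0. \tag{1}$$
In this range $k\to\infty$ and $n=L^{o(1)}$.

## 3. Convergence results

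We begin with functions that are very small on uniform samples and much larger on samples from $G$. All proofs are in Appendix B.

**Lemma 3.1.** *For each $\rho_0\in(0,\rho)$ there is a constant $C$ such that, for all $n,j\ge1$, some smooth symmetric function $g_j$ on $X^n$ satisfies*
$$\|g_j\|\le1,\qquad \int g_j^2\,dz\le\Big(\frac{Cj}{n}\Big)^j,\qquad P_G\Big(|g_j|\ge\frac{\rho_0^j}{Cj}\Big)\ge1-2e^{-n/C}.$$

The next theorem shows that these functions are asymptotically extremal.

**Theorem 3.1.** *Let $0<\ell\le n/e$ and $\Lambda=\log(n/\ell)$. If $\|h\|\le1$ and $\int_{X^n}|h|\,dz\le e^{-\ell}$, then*
$$|E_Gh|\le\rho^{\kappa(\ell)},\qquad \kappa(\ell)=\frac{2\ell\,(1-1/\Lambda)}{\Lambda+2\log(56M\Lambda/\rho)} .$$
*If $\ell/\log n\to\infty$ and $\ell/n\to0$, the supremum of $|E_Gh|$ over these functions is $\rho^{(2+o(1))\ell/\Lambda}$. The same holds if $h$ is required to be nonnegative, smooth and symmetric.*

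This turns a discrepancy bound into a bound under $G$, for any $p$ and any parameter dimension.

**Corollary 3.1.** *Let $\psi^*\in\Gamma$, and suppose that*
$$\|U_\psi\|\le V,\qquad \|J_\psi-J_{\psi^*}\|\le W\qquad(\psi\in\Gamma). \tag{2}$$
*If $2VD^*+2e_1(\psi^*)\le We^{-\ell}$ with $0<\ell\le n/e$, then every output satisfies*
$$e_G(\hat\psi)\le e_G(\psi^*)+W\rho^{\kappa(\ell)}.$$
*In particular, if (1) holds, $\psi^*=\theta^\circ$, $V\le n^{O(1)}$, $W\ge1$ and $D^*\le L^{-1/2+o(1)}$, then*
$$e_G(\hat\psi)\le W\rho^{(1-o(1))k}. \tag{3}$$

The first condition in (2) is the quantitative form of Assumption 3.3(i) of [3]. It implies the second with $W=2V$. Under (1), i.i.d. uniform points meet the condition on $D^*$ with probability tending to one. Even a discrepancy of order $1/L$ would only double the exponent in (3).

We turn to lower bounds. The first makes no assumption on the model.

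**Theorem 3.2.** *Let $L\to\infty$ and $\log L=o(n)$. In each case below there is a smooth function $g$ with $\|g\|\le1$ and $g(z_1)=\dots=g(z_L)=0$ that has the stated property.*

*(i) Suppose that each $z_l$ is uniformly distributed on $X^n$, with arbitrary dependence, and that the first coordinates of the $z_l$ are almost surely distinct. For every $\varepsilon>0$ there is $c>0$ such that, with probability tending to one, $g$ can be chosen with*
$$P_G\big(|g|\ge c\rho^{(2+\varepsilon)k}\big)\ge\tfrac12 .$$

*(ii) Suppose that the design consists of the first $L$ points of a Sobol' sequence. For large $n$, $g$ can be chosen with*
$$P_G\big(|g|\ge9^{-k-2}\big)\ge G(\tfrac12)\big(1-G(\tfrac12)\big).$$

Case (i) includes i.i.d. points, Latin hypercubes, and scrambled or digitally shifted Sobol' points.

The empirical risk cannot distinguish $\theta^\circ$ from $\theta^\circ+\alpha g$. Neither can any procedure that uses only the values of the estimator at the design points. In particular, for $\Theta=\mathbb R$ and fixed $\eta>0$, every member of $\Gamma=\{\theta^\circ+\alpha g:|\alpha|\le\eta\}$ is an output. Assume $G(1/2)>0$ in case (ii). If $L\le n^{O(1)}$, then $k$ is bounded, and some output differs from the MD estimate by a constant with probability bounded away from zero. If $L=n^{o(\log n)}$, the difference is still $n^{-o(1)}$.

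For i.i.d. designs we obtain the exact exponent, with a lower bound that does not rely on ties.

**Assumption 3.1.** $\Theta=\mathbb R$, and there are constants $\eta\in(0,1]$ and $c_0,C_0>0$ such that the following hold for large $n$.

(i) On $|\theta-\theta^\circ(z)|\le\eta$, the function $U(t,z,\cdot)$ has two continuous derivatives, both bounded in absolute value by $C_0$.

(ii) For $z$ outside a set of Lebesgue measure at most $e^{-c_0n}$,
$$J(z,\theta^\circ(z)+u)-J(z,\theta^\circ(z))\ge c_0u^2\qquad(|u|\le\eta).$$

(iii) The function $\xi(t,z)=\partial_\theta U(t,z,\theta^\circ(z))$ satisfies $\int\xi^2\,d(t,z)\ge n^{-C_0}$.

Section 4.1 verifies these conditions in an example. Call $\Gamma$ *admissible* if $\theta^\circ\in\Gamma$ and $\|\psi-\theta^\circ\|\le\eta$ for all $\psi\in\Gamma$. Such a class has no approximation error.

**Theorem 3.3.** *Let Assumption 3.1 and (1) hold, let the design be i.i.d. uniform, and fix $\varepsilon>0$.*

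*(i) With probability tending to one, every output for every admissible class satisfies*
$$E_G(\hat\psi-\theta^\circ)^2\le\rho^{(1-\varepsilon)k}.$$

*(ii) There are admissible classes, which are convex, compact, finite-dimensional and independent of the design, for which with probability tending to one every output satisfies*
$$P_G\big((\hat\psi-\theta^\circ)^2\ge\rho^{(1+\varepsilon)k}\big)\ge1-o(1).$$

The learned estimator inherits a root-$n$ limit law from the MD estimator when their difference is $o(n^{-1/2})$. This requirement has a sharp threshold.

**Corollary 3.2.** *Let Assumption 3.1 hold, and take $L=\lceil n^{c\log n}\rceil$ i.i.d. uniform points, with $c>0$.*

- *If $c>1/\log(1/\rho)$, then $\sqrt n\,|\hat\psi(z)-\theta^\circ(z)|\to0$ for every choice of admissible classes and outputs.*
- *If $c<1/\log(1/\rho)$, there are classes as in Theorem 3.3(ii) for which $\sqrt n\,|\hat\psi(z)-\theta^\circ(z)|\to\infty$ for every choice of outputs.*

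*Both limits are in probability, over the design and the sample from $G$.*

Finally, a vanishing error at polynomial cost does not require simulation from the model. When $V$ is polynomial and $W$ is bounded, it is enough to give up uniformity. Let $G_1,G_2,\dots$ list the distributions on $X$ whose densities are positive polynomials with rational coefficients.

**Proposition 3.1.** *Draw the design points independently, with $t_l$ uniform and, independently, $z_l$ from $\sum_m2^{-m}G_m^{\otimes n}$. Suppose that $\theta^\circ\in\Gamma$ and that (2) holds with $\psi^*=\theta^\circ$. If $L\ge2$, $W=O(1)$ and $V^2n\log L/L\to0$, then $e_G(\hat\psi)\to0$ in probability for every $G$ with a continuous positive density.*

## 4. Case studies

### 4.1. Linear families

Take $p=2$ and the Gaussian smoothing of bandwidth $1/n$ used in [3]. Let $\Delta\not\equiv0$ be a $1$-Lipschitz function with $\Delta(0)=\Delta(1)=0$, and put
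$$F(t,\theta)=t+\lambda(\theta)\Delta(t),\qquad \lambda(\theta)=\sin\theta\quad\text{or}\quad\lambda(\theta)=\theta .$$
With the first choice, every $F(\cdot,\theta)$ is a CDF. The second is unconstrained least squares for a mixing weight. There $F(\cdot,\theta)$ need not be monotone for $|\theta|>1$, which affects neither the method nor its analysis in [3].

**Proposition 4.1.** *Both choices satisfy Assumption 3.1. For $\lambda(\theta)=\theta$, every admissible class satisfies (2) with $\psi^*=\theta^\circ$, $V=O(n^2)$ and $W=1$, and*
$$e_G(\psi)=E_G(\psi-\theta^\circ)^2\int\Delta^2 .$$

By Theorem 3.3(ii), the exponent in (3) therefore cannot be improved for any $G$. This is so even in a correctly specified model, since $\Delta(t)=(G(t)-t)/M$ and $\lambda(\theta)=\theta$ give $G=F(\cdot,M)$. In the same model, if $f$ is continuous and positive, $n^6$ points from Proposition 3.1 give a vanishing error. No polynomial number of points from the designs of Theorem 3.2 guarantees this.

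For a concrete case, take $\Delta(t)=t(1-t)$ and $G(t)=t+b\,t(1-t)$ with $0<|b|<1$. Then
$$\frac{|G(s)-s|}{1-sG(s)}=\frac{|b|}{1/s+1-bs}$$
increases with $s$, so $\rho=|b|/(2-b)$. For the density $3/2-t$ we get $\rho=1/3$, and the threshold is $L=n^{(1+o(1))\log_3n}$.

### 4.2. Rayleigh distribution

If $f$ is continuous at $1$, letting $s\to1$ gives $\rho\ge|1-f(1)|/(1+f(1))$. The first experiment in [3] uses Rayleigh distributions of scale $\sigma\in\{11,\dots,15\}$ on $[0,50]$. After truncation and rescaling to $X$,
$$f(1)=\frac{2500/\sigma^2}{\exp(1250/\sigma^2)-1}.$$
Hence $1/\log(1/\rho)$ exceeds $11$ for $\sigma=15$ and $700$ for $\sigma=11$. By Theorem 3.1, an interval that reaches far into the right tail makes the change of measure much more costly. This conclusion is asymptotic in $n$ and does not conflict with the experiments of [3], where $n=10$.

## 5. Conclusions and future work

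A variation bound allows an estimator fitted on uniform points to be used on samples that look nothing like those points. In the worst case the cost is quasi-polynomial in the sample size. For i.i.d. designs and regular one-parameter families, its exponent depends on the data distribution only through $\rho$.

The exact exponent for dependent designs remains open, since Theorem 3.2 gives only a lower bound. It is also open whether a design chosen without knowledge of the model, as in Proposition 3.1, can reach accuracy $o(n^{-1/2})$ with polynomially many points.

## Appendix A. Variation and discrepancy

Let $V_{\rm HK}$ be the Hardy–Krause variation anchored at $(1,\dots,1)$. The norm $\|h\|$ is used only for functions that are left-continuous in each coordinate. By [1, Theorem 3], after reflecting the cube, such a function on $[0,1]^d$ has finite norm exactly when
$$h(z)=\int\mathbf 1\{z\le s\}\,\mu(ds) \tag{4}$$
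for a finite signed Borel measure $\mu$, where $\le$ is coordinatewise. In that case $\|h\|$ is the total variation of $\mu$.

It follows that the norm is complete and dominates $\sup|h|$. It is unchanged by adding dummy variables and is not increased by integrating out a variable. Since anchored boxes are closed under intersection, $\|h_1h_2\|\le\|h_1\|\|h_2\|$. For probability measures $P$ and $P'$, (4) gives the Koksma–Hlawka inequality
$$\Big|\int h\,d(P-P')\Big|\le\|h\|\sup_s|(P-P')([0,s])| . \tag{5}$$
The supremum is $D^*$ when $P$ is Lebesgue measure and $P'$ is the empirical measure of the design.

Anchored boxes cut at most $(L+1)^d$ subsets out of points $w_1,\dots,w_L$. For independent random signs $\epsilon_l$, the sub-Gaussian maximal inequality therefore gives
$$E\sup_s\Big|\frac1L\sum_l\epsilon_l\mathbf 1\{w_l\le s\}\Big|\le\sqrt{\frac{2\log(2(L+1)^d)}{L}} . \tag{6}$$
If $P'$ is the empirical measure of $L$ i.i.d. points from $P$, symmetrization bounds the expected supremum in (5) by twice the right side of (6).

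## Appendix B. Proofs

Suppose that $L\to\infty$, $\log L=o(n)$ and $1\le j=O(k+1)$. Then $j=o(\log L)$. Since $n/\log L=L^{1/k}$, for each fixed $C>0$ and large $n$ we have
$$\Big(\frac{Cj}n\Big)^j\le L^{-j/k},\qquad \binom nj\ge\Big(\frac nj\Big)^j\ge L^{j/k},\qquad C^j=L^{o(1)}. \tag{7}$$

**Proof of Lemma 3.1.** Choose $s_0\in(0,1)$ at which the quotient defining $\rho$ exceeds $\rho_0$. Let $y$ be smooth and nonincreasing on $X$, with $y(0)=1$ and $y(1)=0$. Put
$$a=\int y\,dx,\qquad a'=\int y\,dG,\qquad B(u)=\frac{u-a}{1-au}.$$
Taking $y$ close to $\mathbf 1_{[0,s_0]}$ in $\mathscr L^1$ ensures that $|B(a')|>\rho_0$. The function $\bar y(z)=n^{-1}\sum_iy(x_i)$ has norm at most $1$.

Write $B(u)^j=\sum_mc_mu^m$. On the unit circle, $|B|=1$ and $|B'|\le2/(1-a)$. Parseval's identity gives $\sum m^2c_m^2\le4j^2/(1-a)^2$, so by Cauchy–Schwarz
$$\sum_m|c_m|\le1+\frac{\pi}{\sqrt6}\cdot\frac{2j}{1-a}\le\frac{4j}{1-a}.$$
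Hence $g_j=\frac{1-a}{4j}B(\bar y)^j$ has norm at most $1$.

Under Lebesgue measure, Hoeffding's inequality gives $P(|\bar y-a|>u)\le2e^{-2nu^2}$. Therefore
$$\int|\bar y-a|^{2j}\,dz\le\frac{2\,j!}{(2n)^j}\le\Big(\frac jn\Big)^j.$$
The second claim follows because $|g_j|\le|\bar y-a|^j/(1-a)^j$. Finally, $|B|>\rho_0$ on a neighborhood of $a'$, and Hoeffding's inequality under $P_G$ gives the third claim. □

**Proof of Theorem 3.1.** For $s<1$, let $\beta(s)=(G(s)-s)/(1-sG(s))$, and set $\beta(1)=0$. For complex $\zeta$ with $|\zeta|<1/\rho$, define
$$G_\zeta(s)=\frac{s+\zeta\beta(s)}{1+s\zeta\beta(s)},\qquad H(\zeta)=\int\prod_{i=1}^nG_\zeta(s_i)\,\mu(ds), \tag{8}$$
where $\mu$ represents $h$ as in (4). Since $|\zeta\beta(s)|<1$, we have $|G_\zeta(s)|\le1$. Thus $H$ is holomorphic and $|H|\le1$ on this disc. At $\zeta=1$ we have $G_\zeta=G$, so $H(1)=E_Gh$.

We next show that $H$ is small near $0$. Almost everywhere,
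$$(1-s^2)\beta'=f\,\frac{(1-s^2)^2}{(1-sG)^2}-(1-\beta^2).$$
Since $1-sG\ge1-s$ and $M\ge1$, this gives $(1-s^2)|\beta'|\le4M$.

Let $|\zeta|\le1/2$. The function $G_\zeta$ is locally Lipschitz on $[0,1)$, vanishes at $0$, and tends to $1$ at $1$. Its derivative is $1+u_\zeta$, where
$$u_\zeta=\frac{\zeta(1-s^2)\beta'-2\zeta s\beta-\zeta^2\beta^2(1+s^2)}{(1+s\zeta\beta)^2}.$$
Hence $|u_\zeta|\le A|\zeta|$ with $A=28M$, and $\int u_\zeta=0$. By Fubini's theorem,
$$H(\zeta)=\int_{X^n}h(z)\prod_i\big(1+u_\zeta(x_i)\big)\,dz .$$

Let $|\zeta|=r\le1/2$ and $q>1$. We have $|1+u_\zeta|^2\le\exp(2\operatorname{Re}u_\zeta+A^2r^2)$. Hoeffding's lemma then gives
$$\int|1+u_\zeta|^q\le\exp\big(qA^2r^2/2+q^2A^2r^2/2\big)\le\exp(q^2A^2r^2).$$
Since $|h|\le1$, Hölder's inequality yields
$$|H(\zeta)|\le\exp\big(-\ell+\ell/q+qnA^2r^2\big).$$
Choose $q=2\Lambda$ and $r=\sqrt{\ell/n}/(2A\Lambda)$, which is less than $1/2$. Then $|H|\le e^{-\ell(1-1/\Lambda)}$ on $|\zeta|=r$.

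Apply Hadamard's three circles theorem with radii $r<1<R$, and let $R\uparrow1/\rho$. This gives
$$\log|H(1)|\le-\ell\Big(1-\frac1\Lambda\Big)\frac{\log(1/\rho)}{\log(1/(\rho r))}.$$
Since $\log(1/(\rho r))=\Lambda/2+\log(56M\Lambda/\rho)$, the inequality is proved.

In the stated asymptotic range, $\Lambda\to\infty$, $\ell/\Lambda\to\infty$ and $\kappa(\ell)\sim2\ell/\Lambda$. For the matching lower bound, take $h=g_j^2$ with $j=\lceil\ell/\Lambda\rceil$. Eventually $Cj\le\ell$, so $\int h\le e^{-j\Lambda}\le e^{-\ell}$. Also $E_Gh\ge\rho_0^{2j}/(2C^2j^2)$ for large $n$. Now let $\rho_0\uparrow\rho$. □

**Proof of Corollary 3.1.** By (5) and the minimality of $\hat\psi$, we have $e_1(\hat\psi)\le e_1(\psi^*)+2VD^*$, as in [3]. Since $J_\psi\ge J_{\theta^\circ}$ pointwise,
$$\int|J_{\hat\psi}-J_{\psi^*}|\,dz\le e_1(\hat\psi)+e_1(\psi^*)\le We^{-\ell}.$$
Apply Theorem 3.1 to $(J_{\hat\psi}-J_{\psi^*})/W$. For (3) we may take $\ell=(\frac12-o(1))\log L$, and then $\kappa(\ell)\sim k$. □

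**Proof of Theorem 3.2.** (i) Choose $\gamma>0$ and $\rho_0<\rho$ with $\rho_0^{2+\gamma}>\rho^{2+\varepsilon}$, and let $j=\lceil(2+\gamma)k\rceil$. By Lemma 3.1 and (7),
$$E\sum_l|g_j(z_l)|\le L\cdot L^{-j/(2k)}\le L^{-\gamma/2}.$$
So the sum is at most $1$ with probability tending to one.

Let $\omega_l:X\to[0,1]$ be a smooth unimodal bump equal to $1$ at the first coordinate of $z_l$, so that $\|\omega_l\|\le2$. Choose the supports disjoint and of total length at most $1/(4M)$. Then
$$g(z)=\frac13\Big(g_j(z)-\sum_lg_j(z_l)\,\omega_l(x_1)\Big)$$
vanishes at every $z_l$ and has norm at most $1$. It equals $g_j/3$ with $P_G$-probability at least $3/4$. The claim follows from Lemma 3.1, because $\rho_0^j/(3Cj)\ge c\rho^{(2+\varepsilon)k}$ for a suitable $c>0$.

(ii) We use the sphere-packing argument of coding theory. The leading binary digit of each coordinate of $z_l$ is a linear form over $\mathbb F_2$ in the $\lceil\log_2L\rceil$ digits of $l-1$. There are fewer than $2L$ such forms.

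Let $j=\lceil k\rceil+1$. By (7), $\binom nj\ge Ln/\log L>2L$. Hence two distinct sets of $j$ coordinates have the same sum of forms. Their symmetric difference $S$ has even size between $2$ and $2j$. At every $z_l$, an even number of the coordinates in $S$ are at least $1/2$.

Choose $\delta>0$ so that no design coordinate lies in $(\frac12-\delta,\frac12)$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,\frac12-\delta]$ and to $-1$ on $[\frac12,1]$. Then $\|\chi\|=3$, so
$$g(z)=\frac{9^{-j}}2\Big(1-\prod_{i\in S}\chi(x_i)\Big)$$
has norm at most $1$ and vanishes on the design. Put $q=G(1/2)$. As $\delta\to0$,
$$P_G(g=9^{-j})\to\frac{1-(2q-1)^{|S|}}2\ge2q(1-q).$$
Since $j\le k+2$, a sufficiently small $\delta$ proves the claim. □

**Proof of Theorem 3.3.** (i) Let $Z$ be the supremum, over $\|g\|\le\eta$, of the absolute difference between the integral and the design average of $U_{\theta^\circ+g}-U_{\theta^\circ}$. Every output for an admissible class has $e_1(\hat\psi)\le Z$.

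The contraction inequality [9, Theorem 4.12] states that, for $C_0$-Lipschitz functions $\varphi_l$ vanishing at $0$ and any bounded set of vectors $u$,
$$E\sup_u\Big|\sum_l\epsilon_l\varphi_l(u_l)\Big|\le2C_0\,E\sup_u\Big|\sum_l\epsilon_lu_l\Big|.$$
By Assumption 3.1(i), it applies to $\varphi_l(u)=U(t_l,z_l,\theta^\circ(z_l)+u)-U_{\theta^\circ}(t_l,z_l)$ with $u_l=g(z_l)$. Together with symmetrization, (4) and (6), it gives
$$EZ\le4C_0\sqrt{2\log(2(L+1)^n)/L}=L^{-1/2+o(1)}.$$
By Markov's inequality and Assumption 3.1(ii), with probability tending to one,
$$\int(\hat\psi-\theta^\circ)^2\,dz\le Z/c_0+e^{-c_0n}\le L^{-1/2+o(1)}.$$
Since $\|(\hat\psi-\theta^\circ)^2\|\le1$, Theorem 3.1 applies with $\kappa(\ell)\sim k$.

(ii) The class will allow a function to fit the fluctuations of $\Phi_{\rm emp}$ only if it also contains a multiple of $g_j$.

Choose $\gamma\in(0,1/4)$ and $\rho_0<\rho$ with $\rho_0^{1+2\gamma}>\rho^{1+\varepsilon}$. Put
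$$j=\lceil(\tfrac12+\gamma)k\rceil,\qquad N=\binom nj,\qquad\tau=L^{-\gamma/2}.$$
By (7), for large $n$ we have $\int g_j^2\le L^{-1/2-\gamma}$, $N\ge L^{1/2}$ and $3^j\tau\le1$.

Let $\chi=1$ on $[0,\frac12]$ and $\chi=-1$ on $(\frac12,1]$. For the $N$ sets $S$ of $j$ coordinates, the functions $\chi_S(z)=\prod_{i\in S}\chi(x_i)$ are orthonormal, and $\|\chi_S\|\le3^j$. For $\alpha\in\mathbb R^N$ with Euclidean length $|\alpha|\le1$, put
$$b_\alpha=\tau N^{-1/2}\sum_S\alpha_S\chi_S .$$
Then $\sup|b_\alpha|\le\tau$ and $\|b_\alpha\|\le1$. The class
$$\Gamma=\Big\{\theta^\circ+\frac\eta2(\alpha_0g_j+b_\alpha):\ |\alpha|\le\alpha_0\le1\Big\}$$
is admissible, convex, compact, finite-dimensional and independent of the design.

Write $\xi_l=\xi(t_l,z_l)$. Since $\theta^\circ(z)$ minimizes $J(z,\cdot)$ over $\mathbb R$, we have $\int\xi(t,z)\,dt=0$. Thus, given $z_1,\dots,z_L$, the $\xi_l$ are independent, centered and bounded by $C_0$. Define $v\in\mathbb R^N$ by
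$$v_S=N^{-1/2}L^{-1}\sum_l\xi_l\chi_S(z_l).$$
By Taylor's formula, for every $\psi\in\Gamma$,
$$\Big|\Phi_{\rm emp}(\psi)-\Phi_{\rm emp}(\theta^\circ)-\frac{\eta\tau}2\langle\alpha,v\rangle\Big|\le R, \tag{9}$$
where
$$R=\Big|\frac1L\sum_l\xi_lg_j(z_l)\Big|+\frac{C_0}L\sum_lg_j(z_l)^2+\sup_{|\alpha|\le1}\frac{C_0}L\sum_lb_\alpha(z_l)^2 .$$

The first term of $R$ is $O_P(L^{-3/4})$, by its variance. The second is $O_P(L^{-1/2-\gamma})$, by its mean. For the third, let $\Sigma$ be the matrix with entries $L^{-1}\sum_l\chi_S(z_l)\chi_{S'}(z_l)$. The expected squared Frobenius norm of $\Sigma-I$ is at most $N^2/L$. So the third term is at most
$$C_0\tau^2N^{-1}\big(1+O_P(NL^{-1/2})\big)=O_P(L^{-1/2-\gamma}).$$
Altogether, $R=O_P(L^{-1/2-\gamma})$.

To bound $|v|$ from below, put $Q(z,z')=N^{-1}\sum_S\chi_S(z)\chi_S(z')$. Then $Q(z,z)=1$ and $\iint Q^2=1/N$, and
$$L|v|^2=\frac1L\sum_l\xi_l^2+\frac2L\sum_{l<m}\xi_l\xi_mQ(z_l,z_m).$$
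The terms of the last sum are centered and uncorrelated, so the second part has variance at most $2C_0^4/N$. Hence $L|v|^2=\int\xi^2+O_P(L^{-1/4})$. By Assumption 3.1(iii) and (1), $\int\xi^2\ge L^{-o(1)}$. With probability tending to one, therefore, $\tau|v|\ge L^{-1/2-\gamma/2-o(1)}$. It follows that $R/(\tau|v|)\to0$ in probability.

Let $(\alpha_0,\alpha)$ describe an output. Compare it in (9) with the member of $\Gamma$ given by $(1,-v/|v|)$. Since $\langle\alpha,v\rangle\ge-\alpha_0|v|$, we obtain
$$1-\alpha_0\le\frac{4R}{\eta\tau|v|}.$$
So, with probability tending to one, every output has $\alpha_0\ge1/2$, and
$$|\hat\psi-\theta^\circ|\ge\frac\eta2\Big(\frac{|g_j|}2-\tau\Big).$$
By (7), $\tau=o(\rho_0^j/j)$. Lemma 3.1 now gives $|\hat\psi-\theta^\circ|\ge\eta\rho_0^j/(8Cj)$ with $P_G$-probability at least $1-2e^{-n/C}$. The square of this bound eventually exceeds $\rho^{(1+\varepsilon)k}$, because $k\to\infty$. □

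**Proof of Corollary 3.2.** Here $\rho^k=n^{-c\log(1/\rho)+o(1)}$. Apply Theorem 3.3 with a sufficiently small $\varepsilon$, using Markov's inequality in the first case. □

**Proof of Proposition 3.1.** Let $h=J_{\hat\psi}-J_{\theta^\circ}\ge0$. By (5), (6) and the minimality of $\hat\psi$,
$$\sum_m2^{-m}E_{G_m}h=O_P\big(V\sqrt{n\log L/L}\big).$$
So $E_{G_m}h\to0$ in probability for each fixed $m$.

Repeat the construction (8) with $\beta=(G-G_m)/(1-GG_m)$ and $G_\zeta=(G_m+\zeta\beta)/(1+G_m\zeta\beta)$. This gives a holomorphic function bounded by $W$ on $|\zeta|<1/\sup|\beta|$. When $\sup|\beta|<1$, its values at $0$ and $1$ are $E_{G_m}h$ and $E_Gh$. By the Schwarz lemma,
$$|E_Gh-E_{G_m}h|\le2W\sup|\beta| .$$
If $f_m$ is the density of $G_m$, then $|G-G_m|(s)\le(1-s)\sup|f-f_m|$ and $1-G(s)G_m(s)\ge(1-s)\min f$. Hence $\sup|\beta|\le\sup|f-f_m|/\min f$, which can be made arbitrarily small by the Weierstrass theorem. □

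**Proof of Proposition 4.1.** Define
$$\phi_n(x)=\frac{\int(K_n(t-x)-t)\Delta(t)\,dt}{\int\Delta^2},\qquad T(z)=\frac1n\sum_i\phi_n(x_i).$$
Up to a term free of $\theta$, we have $J(z,\theta)=(\lambda(\theta)-T(z))^2\int\Delta^2$. For $\lambda(\theta)=\theta$ this gives $\theta^\circ=T$. For $\lambda=\sin$, take $\theta^\circ$ to be the arcsine of the point of $[-1,1]$ nearest to $T$.

The $\phi_n$ are uniformly bounded and uniformly Lipschitz. They converge to a continuous function $\phi$ with $\int\phi=0$. Condition (i) follows, with $\eta=1/2$. By Hoeffding's inequality, $|T|\le1/2$ outside a set of exponentially small measure. Where $|T|\le1/2$, we have $\lambda(\theta^\circ)=T$, and $\lambda'\ge1/2$ within distance $1/2$ of $\theta^\circ$. This proves (ii).

On the same set,
$$|\xi(t,z)|\ge\Big|\frac{\Delta(t)}n\sum_ir_n(t,x_i)\Big|,\qquad r_n(t,x)=t+\phi_n(x)\Delta(t)-K_n(t-x).$$
Consequently, with the variance taken over uniform $x$,
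$$n\int\xi^2\ge\int\Delta(t)^2\operatorname{Var}r_n(t,x)\,dt-o(1).$$
For $0<t<1$, the limit of $r_n(t,\cdot)$ has a jump at $x=t$, so it has positive variance. Bounded convergence proves (iii).

Now let $\lambda(\theta)=\theta$. Then $\|T\|=O(1)$. As a function of $(t,x)$,
$$\|K_n(t-x)\|\le3+\int_{\mathbb R}|K_n''|=O(n),$$
by the derivative formula for the variation of a smooth function [10, Ch. 2]. Submultiplicativity gives $\|U_\psi\|=O(n^2)$ on every admissible class. Finally,
$$J_\psi-J_{\theta^\circ}=(\psi-\theta^\circ)^2\int\Delta^2,$$
which has norm at most $1$ and gives the formula for $e_G$. □
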